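\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Tx}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp growth estimates for a continuous mixed strategies model of evolutionary game theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation for a density $f$ on the mixed strategies of a game with $N$ pure strategies. Boccabella, Natalini and Pareschi proved global existence with an exponential bound on $\|f(t)\|_\infty$. We determine the exact order of growth for every stable (negative semidefinite) game, with no uniqueness or nondegeneracy assumption on the equilibria. If the initial density is positive and Dini continuous, or is such a function times a bounded Dirichlet density, then $\|f(t)\|_\infty$ stays between two positive multiples of $t^a(\log t)^b$. The exponents are explicit integers or half-integers, and we list all the cases that occur. For arbitrary games and the same data the optimal bound is $C(1+t)^{N-1}$, and irrational exponents are possible. When mutations are included, through a diffusion coefficient $D\le1$ and no-flux boundary conditions, we prove global existence and, for positive continuous data, the bound $C(1+\min\{t,D^{-1/3}\})^{N-1}$, whose exponents are optimal.
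\end{abstract}

\section{Introduction}

In a game with $N$ pure strategies, a \textit{mixed strategy} is a probability vector with $N$ components. A large population whose members inherit mixed strategies is described by a density $f(t,q)$ on the simplex. Selection increases this density wherever the \textit{payoff} exceeds its average. When a pure strategy goes out of use, the population is pushed against a face of the simplex and the maximum of $f$ grows. The rate of this growth measures the speed of selection. It also indicates how fine a grid must be in order to resolve the solution.

Boccabella, Natalini and Pareschi \cite{BNP} studied the corresponding integro-differential equation. Their main theorem gives a unique global solution for continuous data. It comes with the estimate
\begin{equation}\label{eq:old}
\|f(t)\|_\infty\le\|f_0\|_\infty\,e^{\mathcal Bt},
\end{equation}
where $\mathcal B$ depends on the payoff matrix \cite[Lemma 2.2 and Theorem 2.3]{BNP}. They also discussed the asymptotic behavior for two strategies, and proposed a version with mutations as a subject for further study.

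Distributions of mixed strategies had been considered earlier by Hines \cite{Hines}, Zeeman \cite{Zeeman} and Akin \cite{Akin}, to whom the representation of the solutions by exponential families goes back. Karev \cite{Karev} applied this representation to bilinear payoffs in one dimension. Well-posedness in spaces of measures is treated in \cite{Bomze,OR,CA}. For zero-sum games on continuous trait spaces, a Hamiltonian reduction and recurrence results are given in \cite{Disc}. The equation can also be read as a regularized learning process. In that setting, Mertikopoulos and Sandholm \cite{MS} obtained rates for dominated strategies and strict equilibria. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} obtained rates near solutions that satisfy a second-order sufficient condition. De Marchi, Malitsky and Taylor \cite{DMT} proved a tight worst-case bound on the objective in convex minimization with a logarithmic barrier. We know of no earlier two-sided estimate for the model that allows degenerate and non-isolated equilibria.

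Our main result, Theorem \ref{th:main}, replaces \eqref{eq:old} by the exact order of growth for all \textit{stable games} \cite{HS}. This class contains the zero-sum games, the Hawk or Dove game and the Prisoner's Dilemma simulated in \cite{BNP}. Suppose that $f_0$ is positive and Dini continuous, or is such a function times a bounded Dirichlet density. We split the pure strategies into five explicit classes, and show that their mean frequencies have the exact orders
\[
1,\qquad \frac1t,\qquad \frac1{\sqrt t},\qquad \frac1{\log t},\qquad \frac1{\sqrt{\log t}}.
\]
If $n_0,\dots,n_4$ are the sizes of the classes, then $\|f(t)\|_\infty$ lies between two positive multiples of
\[
t^{\,n_1+n_2/2}\,(\log t)^{\,n_3+n_4/2}.
\]
The mean strategy is not assumed to converge, and in zero-sum games it may oscillate forever. For the same data and an arbitrary game, a law of the same type holds for solutions whose mean converges to an evolutionarily stable strategy. It can fail at a neutrally stable one.

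We also give estimates that hold for every payoff matrix. An elementary argument shows that the growth is subexponential for all continuous data, and at most of order $t^{N-1}$ for the data above. Both statements are optimal. For the model with mutations of strength $D\le1$ and no-flux boundary conditions, we prove global existence and a bound of the optimal order $D^{-(N-1)/3}$ for $t\ge D^{-1/3}$.

The proof of the main theorem compares the solution with a moving point of the simplex. The comparison functional is a time-dependent version of the Fenchel coupling of \cite{MS}. The moving point is a weighted center in the sense of interior point methods \cite{AM,MT}, where the distinction between the scales $1/t$ and $1/\sqrt t$ is classical \cite{MT,IPRT}. The new element is the choice of the weights. They have three different orders of magnitude, and each nonintegrable weight reproduces the decay rate of its own coordinate. All the errors in the comparison are then integrable, which is what allows us to detect the logarithmic factors.

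The paper is organized as follows. Section 2 introduces the model and gives the estimates for arbitrary games. Section 3 contains the main theorem and the list of possible growth laws. Section 4 deals with games that need not be stable, and Section 5 with examples having few strategies. Mutations are considered in Section 6, and the last section collects some final remarks.

\section{The model and its global estimates}

\subsection{Setting and representation of the solutions}

Let $N\ge2$, let $A$ be a real $N\times N$ payoff matrix, and let $\one=(1,\dots,1)$. The simplex
\[
\Sx=\{q\in\R^N:\ q\ge0,\ \one\cdot q=1\}
\]
carries the Lebesgue measure $dq$ of any $N-1$ of its coordinates. The model of \cite{BNP} is
\begin{equation}\label{eq:model}
\partial_tf(t,q)=f(t,q)\,(q-m(t))\cdot Am(t),\qquad m(t)=\int_\Sx q\,f(t,q)\,dq,
\end{equation}
with $f(0,\cdot)=f_0$, a continuous probability density. For $x\in\Sx$ we set
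\[
s(x)=(x\cdot Ax)\one-Ax .
\]
We call $x$ an \textit{equilibrium} if $s(x)\ge0$. Equilibria exist by Nash's theorem. An equilibrium is \textit{completely mixed} if all its components are positive.

Unless otherwise stated, $c$ and $C$ denote positive constants that depend on $A$ and $f_0$ but not on time. We write $u\asymp v$ for $cv\le u\le Cv$.

We recall the representation of \cite{Hines,Zeeman,Akin}. Put
\[
\psi(\lambda)=\log\int_\Sx e^{\lambda\cdot q}f_0(q)\,dq,\qquad\lambda\in\R^N .
\]
The field $A\nabla\psi$ is smooth and bounded, so the problem $\lambda'=A\nabla\psi(\lambda)$, $\lambda(0)=0$, has a global solution with $|\lambda(t)|\le Ct$. Differentiation shows that the solution of \eqref{eq:model} is
\begin{equation}\label{eq:rep}
f=f_0(q)\,e^{\lambda\cdot q-\psi(\lambda)},\qquad m=\nabla\psi(\lambda),\qquad\lambda'=Am .
\end{equation}
We shall use the variables
\[
y_i=\max_j\lambda_j-\lambda_i\ge0,\qquad Y_i=1+y_i .
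\]

We say that $f_0$ is \textit{admissible} if
\begin{equation}\label{eq:data}
f_0(q)=g(q)\prod_{i=1}^Nq_i^{\kappa_i-1},\qquad\kappa_i\ge1,\quad g\in C(\Sx),\quad\min_\Sx g>0 .
\end{equation}
Positive continuous data correspond to $\kappa_1=\dots=\kappa_N=1$. Fix $\gamma\in(0,1]$ such that all the functions $u^{\kappa_i-1}$ are $\gamma$-H\"older on $[0,1]$, and set
\[
\omega(r)=r^\gamma+\max\{|g(q)-g(q')|:\ q,q'\in\Sx,\ |q-q'|_\infty\le r\}.
\]
This function is nondecreasing and subadditive, so $\omega(ur)\le(1+u)\omega(r)$ for $u,r>0$. We call $f_0$ \textit{regular} if it is admissible and satisfies the Dini condition
\[
\int_0^1\frac{\omega(r)}r\,dr<\infty .
\]
This holds whenever $g$ is H\"older continuous.

\begin{lemma}\label{le:laplace}
Let $f_0$ be admissible, and let $f$ and $m$ be given by the first two formulas in \eqref{eq:rep}. Then, uniformly in $\lambda\in\R^N$,
\begin{gather}
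\psi(\lambda)=\max_j\lambda_j-\sum_i\kappa_i\log Y_i+O(1),\label{eq:psi}\\
m_iY_i\asymp1,\qquad\|f\|_\infty\asymp\prod_iY_i,\label{eq:sup}\\
|m_iY_i-\kappa_i|\le C\omega(1/Y_i).\label{eq:fine}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z=\int_\Sx e^{-y\cdot q}f_0\,dq$, so that $\psi=\max_j\lambda_j+\log Z$. Choose $\ell$ with $y_\ell=0$ and use the coordinates $q_j$, $j\ne\ell$. The simplex is contained in $[0,1]^{N-1}$. It contains $[0,1/N]^{N-1}$, and on this cube $q_\ell\ge1/N$. For fixed $\delta>0$ and $\kappa\ge1$ we have, uniformly in $y\ge0$,
\[
\int_0^\delta u^{\kappa-1}e^{-yu}du\asymp(1+y)^{-\kappa},\qquad
\max_{0\le u\le\delta}u^{\kappa-1}e^{-yu}\asymp(1+y)^{1-\kappa}.
\]
Comparison with the two cubes gives $Z\asymp\prod_jY_j^{-\kappa_j}$ and $Z\|f\|_\infty\asymp\prod_jY_j^{1-\kappa_j}$. Replacing $\kappa_i$ by $\kappa_i+1$ gives $Zm_i\asymp Z/Y_i$. This proves \eqref{eq:psi} and \eqref{eq:sup}.

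For \eqref{eq:fine} we may assume $y_i\ge1$, and so $i\ne\ell$. Extend $h=g\,q_\ell^{\kappa_\ell-1}$ by zero to the orthant $\R_+^{N-1}$. Let $q'$ be the point of the orthant obtained from $q$ by setting the coordinate $q_i$ to zero. The function $(y_iu-\kappa_i)u^{\kappa_i-1}e^{-y_iu}$ has integral zero on $(0,\infty)$, and $h(q')$ does not depend on $q_i$. Hence
\begin{equation}\label{eq:parts}
Z(y_im_i-\kappa_i)=\int_{\R_+^{N-1}}(y_iq_i-\kappa_i)\big(h(q)-h(q')\big)\prod_{j\ne\ell}q_j^{\kappa_j-1}e^{-y_jq_j}\,dq_j .
\end{equation}
We claim that, for each fixed $q_i>0$,
\begin{equation}\label{eq:slice}
\int|h(q)-h(q')|\prod_{j\ne i,\ell}q_j^{\kappa_j-1}e^{-y_jq_j}\,dq_j\le C\omega(q_i)\prod_{j\ne i}Y_j^{-\kappa_j}.
\end{equation}
Let $\Sigma=\sum_{j\ne i,\ell}q_j$. The integrand vanishes if $\Sigma>1$. If $q_i\ge1/2$ or $\Sigma\le1-q_i$, then $|h(q)-h(q')|\le C\omega(q_i)$, which gives the required bound on that region. There remains the region $1-q_i<\Sigma\le1$ with $q_i<1/2$. On it, $q_j\ge1/(2N)$ for some $j\ne i,\ell$. When the other coordinates are fixed, this $q_j$ ranges over an interval of length at most $q_i\le\omega(q_i)$, where its weight is at most $e^{-y_j/(2N)}\le CY_j^{-\kappa_j}$. Integrating in the other coordinates and summing over $j$ proves \eqref{eq:slice}.

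We insert \eqref{eq:slice} in \eqref{eq:parts}, use $\omega(q_i)\le(1+y_iq_i)\omega(1/y_i)$, and integrate in $q_i$. The result is $|y_im_i-\kappa_i|\le C\omega(1/y_i)\le C\omega(1/Y_i)$. Since $m_i\le C/Y_i\le C\omega(1/Y_i)$, estimate \eqref{eq:fine} follows.
\end{proof}

\subsection{Global estimates for arbitrary games}

The two upper bounds below follow from a volume argument that is familiar in the theory of exponential weights, see for instance \cite{HAK}.

\begin{theorem}[Global estimates]\label{th:general}
Let $A$ be any payoff matrix and let $f$ solve \eqref{eq:model}.
\begin{enumerate}[(i)]
\item For every continuous probability density $f_0$, $\log\|f(t)\|_\infty=o(t)$ as $t\to\infty$.
\item If $f_0$ is admissible, then for all $t\ge0$
\[
\|f(t)\|_\infty\asymp\prod_{i=1}^N\frac1{m_i(t)}\le C(1+t)^{N-1}.
\]
\item If $f_0$ is admissible and there is no completely mixed equilibrium, then $\max_{t'\le t}\|f(t')\|_\infty\ge c\sqrt t$.
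\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\varepsilon>0$. By compactness, every ball of radius $\varepsilon$ centered in $\supp f_0$ has $f_0$-mass at least $c_\varepsilon>0$. Thus $e^{\psi(\lambda)}\ge c_\varepsilon e^{\lambda\cdot q-\varepsilon|\lambda|}$ for $q\in\supp f_0$, and $\|f(t)\|_\infty\le c_\varepsilon^{-1}\|f_0\|_\infty e^{C\varepsilon t}$ with $C$ independent of $\varepsilon$. The norm is bounded below because the mass is $1$.

(ii) This follows from \eqref{eq:sup}, since $Y_i\le C(1+t)$ and at least one $Y_i$ equals $1$.

(iii) There is no positive vector $x$ with $Ax\in\R\one$. By Stiemke's theorem of the alternative, there is $z$ with $\one\cdot z=0$, $A^Tz\ge0$ and $A^Tz\ne0$. Let $S$ be the maximum in the statement. By \eqref{eq:sup}, $Y_i\le CS$ and $m_i\ge c/S$ on $[0,t]$. Therefore
\[
\frac{ct}S\le\int_0^tA^Tz\cdot m\,dt'=z\cdot\lambda(t)=-z\cdot y(t)\le CS.\qedhere
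\]
\end{proof}

We shall see in Section \ref{sec:laws} that the exponents in (ii) and (iii) are attained.

\begin{remark}
Statement (i) is optimal as well. Let $N=2$ and $p=q_1$, and let the rows of $A$ be $(-1,-1)$ and $(0,0)$. Then $f$ is proportional to $f_0(p)e^{-tp}$. Given $0\le\eta(t)=o(t)$, set $p_n=2^{-n}$ and choose an increasing sequence $t_n$ with $t_np_n/2\ge\eta(t_n)+2n$. Let $w_n=\min\{2^{-n-2},e^{-t_n}\}$, and take
\[
f_0(p)=c_0\sum_{n\ge1}2^{-n}\big(1-|p-p_n|/w_n\big)_+,
\]
where $c_0$ normalizes the mass. The terms of index less than $n$ are supported in $p\ge3p_n/2$. Hence
\[
\int_0^1f_0e^{-t_np}dp\le c_0\big(e^{-3t_np_n/2}+e^{-t_n}\big)\le2c_0e^{-3t_np_n/2},
\]
and $f(t_n,p_n)\ge2^{-n-1}e^{t_np_n/2}\ge e^{\eta(t_n)}$.
\end{remark}

\section{Stable games}

Throughout this section the game is \textit{stable}, that is,
\begin{equation}\label{eq:stable}
z\cdot Az\le0\qquad\text{whenever }\one\cdot z=0 ,
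\end{equation}
and numbers $\kappa_i\ge1$ are fixed.

\subsection{Five classes of pure strategies}\label{sec:classes}

Consider the affine space
\[
W=\{(x,s)\in\R^N\times\R^N:\ \one\cdot x=1,\ s+Ax\in\R\one\},
\]
and let $V$ be the linear space of its directions. By \eqref{eq:stable}, the quadratic form $z\cdot w=-z\cdot Az$ is nonnegative for $(z,w)\in V$. Its zero set is therefore a subspace $V_0$, and
\begin{gather}
\dist\big((z,w),V_0\big)^2\le C\,z\cdot w\qquad\text{for }(z,w)\in V,\label{eq:dist}\\
z\cdot w'+z'\cdot w=0\qquad\text{for }(z,w)\in V_0,\ (z',w')\in V.\label{eq:null}
\end{gather}
The pairs $(x,s(x))$ in which $x$ is an equilibrium form the nonempty compact set
\[
\Ec=\{(x,s)\in W:\ x\ge0,\ s\ge0,\ x\cdot s=0\}.
\]
For $\mathcal G\subset\Ec$, let $\supp\mathcal G$ be the set of indices $i$ such that $x_i>0$ for some $(x,s)\in\mathcal G$. We define
\begin{gather*}
U=\supp\Ec,\qquad I_1=\{i:\ s_i>0\text{ for some }(x,s)\in\Ec\},\\
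I_2=\{1,\dots,N\}\setminus(U\cup I_1).
\end{gather*}
The following lemma is a standard fact on monotone complementarity problems.

\begin{lemma}\label{le:poly}
The sets $U$ and $I_1$ are disjoint. For any $(x^\circ,s^\circ)\in\Ec$,
\[
\Ec=\{(x,s)\in(x^\circ,s^\circ)+V_0:\ x,s\ge0,\ x_i=0\text{ on }I_1,\ s_i=0\text{ on }U\}.
\]
In particular, $\Ec$ is a convex polytope.
\end{lemma}

\begin{proof}
For two points of $\Ec$ we have
\[
0\le(x-x')\cdot(s-s')=-x\cdot s'-x'\cdot s\le0 .
\]
So $x\cdot s'=0$, and the difference of the two points lies in $V_0$. This proves the first statement and one inclusion. Conversely, a point of the right-hand side satisfies $x\cdot s^\circ=x^\circ\cdot s=0$. Hence $x\cdot s=(x-x^\circ)\cdot(s-s^\circ)=0$.
\end{proof}

We now subdivide $U$. The function $\sum_{i\in I_1}\kappa_i\log s_i$ is finite at some point of $\Ec$, by convexity, and is strictly concave in $(s_i)_{i\in I_1}$. All its maximizers on $\Ec$ therefore have the same second component $s^*$, which is positive on $I_1$. The first-order optimality condition says that
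\begin{equation}\label{eq:G}
G(s):=\sum_{i\in I_1}\kappa_i\Big(1-\frac{s_i}{s_i^*}\Big)\ge0\qquad\text{on }\Ec .
\end{equation}
We obtain polytopes $\Ec^*\subset\Fc\subset\Ec$ by setting
\[
\Ec^*=\{(x,s)\in\Ec:\ s=s^*\},\qquad\Fc=\{(x,s)\in\Ec:\ G(s)=0\}.
\]
If $I_1$ is empty, then $s^*=0$ and the three polytopes coincide. The remaining classes are
\[
I_0=\supp\Ec^*,\qquad I_3=U\setminus\supp\Fc,\qquad I_4=\supp\Fc\setminus I_0 .
\]
The sets $I_0,\dots,I_4$ form a partition of the pure strategies, and we write $n_k=|I_k|$. The sets $I_1$ and $I_2$ depend only on $A$. The other three depend only on $A$ and $(\kappa_i)$.

For $t\ge3$ and $\tau=\log t$, we assign to each strategy a scale $\rho_i(t)$ and a weight $\nu_i(t)$:
\begin{center}
\begin{tabular}{cccccc}
\toprule
$i\in$&$I_0$&$I_1$&$I_2$&$I_3$&$I_4$\\
\midrule
$\rho_i$&$1$&$t^{-1}$&$t^{-1/2}$&$\tau^{-1}$&$\tau^{-1/2}$\\[3pt]
$\nu_i/\kappa_i$&$1/(t\tau^2)$&$1/t$&$1/(2t)$&$1/(t\tau)$&$1/(2t\tau)$\\
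\bottomrule
\end{tabular}
\end{center}
The weights are chosen so that
\begin{equation}\label{eq:match}
\nu_i=-\kappa_i\frac{\rho_i'}{\rho_i}\quad\text{for }i\notin I_0,\qquad\int_3^\infty\nu_i\,dt<\infty\quad\text{for }i\in I_0 .
\end{equation}

\subsection{A comparison curve}

\begin{lemma}\label{le:center}
For each $t\ge3$ there is exactly one $(\xi,\sigma)=(\xi(t),\sigma(t))\in W$ such that $\xi_i>0$ and $\xi_i\sigma_i=\nu_i(t)$ for all $i$.
\end{lemma}

\begin{proof}
For $x\in\Sx$ there is a unique $\mu(x)>\max_i(Ax)_i$ such that the vector with components $\nu_i/(\mu(x)-(Ax)_i)$ belongs to $\Sx$. This vector depends continuously on $x$. Brouwer's theorem gives a fixed point $\xi$, and we take $\sigma=\mu(\xi)\one-A\xi$. Two solutions satisfy
\[
0\le(\xi-\tilde\xi)\cdot(\sigma-\tilde\sigma)=-\sum_i\nu_i\frac{(\xi_i-\tilde\xi_i)^2}{\xi_i\tilde\xi_i},
\]
so they coincide.
\end{proof}

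The next lemma is the central estimate. We use Hoffman's lemma \cite{Hoffman}: the distance from a point to a nonempty polyhedron, given by finitely many linear equations and inequalities, is at most a constant times the largest violation of these constraints at that point. Step 1 of the proof is the classical argument for central paths, as in \cite{MT,IPRT}.

\begin{lemma}\label{le:scales}
For all $i$ and all large $t$, we have $\xi_i(t)\asymp\rho_i(t)$.
\end{lemma}

\begin{proof}
\textit{Step 1: the classes $I_1$ and $I_2$.} Choose $(x^\circ,s^\circ)\in\Ec$ with $x^\circ$ positive on $U$ and $s^\circ$ positive on $I_1$. We have
\[
0\le(\xi-x^\circ)\cdot(\sigma-s^\circ)=\sum_i\nu_i-x^\circ\cdot\sigma-s^\circ\cdot\xi,\qquad\sum_i\nu_i=O(1/t).
\]
Thus $\sigma_i=O(1/t)$ on $U$ and $\xi_i=O(1/t)$ on $I_1$. By \eqref{eq:dist}, the distance from $(\xi,\sigma)$ to $(x^\circ,s^\circ)+V_0$ is $O(t^{-1/2})$. Lemma \ref{le:poly} and Hoffman's lemma give a point $(x,s)\in\Ec$, depending on $t$, such that
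\begin{equation}\label{eq:near}
|\xi-x|+|\sigma-s|=O(t^{-1/2}).
\end{equation}
In particular, $\sigma$ is bounded. From $\xi_i\sigma_i=\nu_i$ we get $\xi_i\asymp1/t$ and $\sigma_i\asymp s_i\asymp1$ on $I_1$. On $I_2$ we have $x_i=s_i=0$. So $\xi_i$ and $\sigma_i$ are both $O(t^{-1/2})$, and since their product is $\kappa_i/(2t)$, both have exactly this order. We also record that
\begin{equation}\label{eq:lowU}
\xi_i\ge c\,t\nu_i\ge c\,\tau^{-2}\qquad\text{for }i\in U .
\end{equation}

\textit{Step 2: an identity.} Let $(z,w)$ be the difference of two points of $\Ec$. It belongs to $V_0$, $z$ is supported on $U$, and $w$ is supported on $I_1$. Hence $z\cdot s^\circ=w\cdot x^\circ=0$. Applying \eqref{eq:null} with $(z',w')=(\xi-x^\circ,\sigma-s^\circ)$ gives $z\cdot\sigma+w\cdot\xi=0$. After multiplication by $t$, this reads
\begin{equation}\label{eq:key}
\sum_{i\in U}t\nu_i\frac{z_i}{\xi_i}+\sum_{i\in I_1}\kappa_i\frac{w_i}{\sigma_i}=0 .
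\end{equation}
We shall use three choices of $(z,w)$. Fix $(x^*,s^*)\in\Ec^*$ with $x^*$ positive on $I_0$.

\textit{Step 3: the class $I_3$.} Take $(z,w)=(x^*-x,s^*-s)$. On $U$ we have $x_i^*\ge0$ and $t\nu_i=O(1/\tau)$, and also $x_i/\xi_i=O(1)$ by \eqref{eq:near} and \eqref{eq:lowU}. So the first sum in \eqref{eq:key} is at least $-C/\tau$. Replacing $\sigma_i$ by $s_i$ in the second sum changes it by $O(t^{-1/2})$. Therefore
\[
G(s)+\sum_{i\in I_1}\kappa_i\frac{(s_i-s_i^*)^2}{s_is_i^*}=\sum_{i\in I_1}\kappa_i\frac{s_i^*-s_i}{s_i}\le\frac C\tau .
\]
By \eqref{eq:G}, it follows that
\begin{equation}\label{eq:second}
G(s)=O(\tau^{-1}),\qquad|s-s^*|=O(\tau^{-1/2}).
\end{equation}
Hoffman's lemma now shows that $(x,s)$ is within $O(1/\tau)$ of $\Fc$. Thus $\xi_i=O(1/\tau)$ on $I_3$, and \eqref{eq:lowU} gives the opposite bound.

Applied to $\Ec^*$, the same lemma gives a point $(x',s^*)\in\Ec^*$, depending on $t$, with $|\xi-x'|=O(\tau^{-1/2})$. In particular, $\xi_i=O(\tau^{-1/2})$ on $I_4$.

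\textit{Step 4: the class $I_0$.} Take $(z,w)=(x^*-x',0)$, which is supported on $I_0$. Then \eqref{eq:key} becomes
\[
\sum_{i\in I_0}\kappa_i\frac{x_i^*+\xi_i-x_i'}{\xi_i}=\sum_{i\in I_0}\kappa_i .
\]
For large $t$ each numerator is at least $x_i^*/2$. Hence $c\le\xi_i\le1$ on $I_0$.

\textit{Step 5: the class $I_4$.} Fix $(\hat x,\hat s)\in\Fc$ with $\hat x$ positive on $I_4$, and take $(z,w)=(\hat x-x^*,\hat s-s^*)$. We have $\sum_{i\in I_1}\kappa_iw_i/s_i^*=-G(\hat s)=0$. By \eqref{eq:near} and \eqref{eq:second}, the second sum in \eqref{eq:key} is therefore $O(\tau^{-1/2})$. In the first sum, the terms with $i\in I_3$ vanish, and those with $i\in I_0$ are $O(\tau^{-2})$ by Step 4. What remains is
\[
\sum_{i\in I_4}\frac{\kappa_i\hat x_i}{2\tau\xi_i}=O(\tau^{-1/2}).
\]
All these terms are positive, so $\xi_i\ge c\,\tau^{-1/2}$ on $I_4$.
\end{proof}

To control the derivative of $\xi$, we use Wilkie's theorem \cite{Wilkie} that the real field with the exponential function is o-minimal. By the monotonicity theorem \cite[Chapters 3 and 7]{vdD}, every real function of one variable that is definable in this structure is $C^1$ and monotone on some half-line $[t_0,\infty)$. For an earlier application of o-minimality to central paths, see \cite{GP}.

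\begin{lemma}\label{le:derivative}
There is $t_0\ge3$ such that $\xi$ is $C^1$ on $[t_0,\infty)$ and
\[
-\frac{\xi_i'}{\xi_i}=\frac{\nu_i}{\kappa_i}+\varepsilon_i(t),\qquad\int_{t_0}^\infty|\varepsilon_i|\,dt<\infty .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:center}, $(\xi,\sigma)$ is the unique solution of a system of polynomial equations and inequalities in $\xi$, $\sigma$, $t$ and $\log t$. So the function $\log(\xi_i/\rho_i)$ is definable, and is eventually $C^1$ and monotone. It is bounded by Lemma \ref{le:scales}, so its derivative is integrable. The claim follows from \eqref{eq:match}.
\end{proof}

\subsection{Asymptotic behavior of the solutions}

We can now prove the main result.

\begin{theorem}[Exact order of growth]\label{th:main}
Let the game be stable and let $f_0$ be admissible. Define the classes $I_0,\dots,I_4$ with the exponents $\kappa_i$ of \eqref{eq:data}, and set
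\[
a=n_1+\frac{n_2}2,\qquad b=n_3+\frac{n_4}2 .
\]
Then the solution of \eqref{eq:model} satisfies $\|f(t)\|_\infty=t^{a+o(1)}$ as $t\to\infty$. If $f_0$ is regular, then for all $t\ge3$
\begin{equation}\label{eq:main}
m_i(t)\asymp\rho_i(t)\quad(i=1,\dots,N),\qquad\|f(t)\|_\infty\asymp t^a(\log t)^b .
\end{equation}
\end{theorem}

\begin{proof}
It is enough to consider $t\ge t_0$, with $t_0$ large. Put $r_i=\xi_iY_i$ and
\[
L(t)=\psi(\lambda)-\lambda\cdot\xi-\sum_i\kappa_i\log\xi_i+C_0 .
\]
Since $\max_j\lambda_j-\lambda\cdot\xi=\sum_ir_i-1$, formula \eqref{eq:psi} gives
\[
L=\sum_i(r_i-\kappa_i\log r_i)+C_0+O(1).
\]
We can thus fix the constant $C_0$ so that
\begin{equation}\label{eq:coercive}
L\ge c\sum_i\big(1+r_i+|\log r_i|\big).
\end{equation}

By \eqref{eq:rep}, the function $L$ is $C^1$ and
\[
L'=(m-\xi)\cdot Am-\lambda\cdot\xi'-\sum_i\kappa_i\frac{\xi_i'}{\xi_i}.
\]
The stability of the game and the relation $\sigma+A\xi\in\R\one$ give
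\[
(m-\xi)\cdot Am\le(m-\xi)\cdot A\xi=(\xi-m)\cdot\sigma=\sum_i\nu_i\Big(1-\frac{m_iY_i}{r_i}\Big).
\]
Moreover, $\one\cdot\xi'=0$, so $-\lambda\cdot\xi'=Y\cdot\xi'=\sum_ir_i\xi_i'/\xi_i$. With Lemma \ref{le:derivative} we obtain
\begin{equation}\label{eq:Lprime}
L'\le\sum_i\nu_i\Big(2-\frac{m_iY_i}{r_i}-\frac{r_i}{\kappa_i}\Big)+\sum_i\varepsilon_i(\kappa_i-r_i).
\end{equation}

We estimate the bracket in the first sum. By \eqref{eq:sup}, $m_iY_i\ge c_1$ for some $c_1>0$, so the bracket is negative when $r_i\le c_1/2$. When $r_i>c_1/2$, Lemma \ref{le:scales} gives $1/Y_i=\xi_i/r_i\le C\rho_i$. Then \eqref{eq:fine} shows that the bracket is at most
\[
2-\frac{\kappa_i}{r_i}-\frac{r_i}{\kappa_i}+C\omega(\rho_i)\le C\omega(\rho_i).
\]
From \eqref{eq:coercive} and \eqref{eq:Lprime} we conclude that
\[
L'\le C\sum_i\nu_i\,\omega(\rho_i)+C\Big(\sum_i|\varepsilon_i|\Big)L .
\]
The functions $\varepsilon_i$ are integrable. Gronwall's inequality and \eqref{eq:match} therefore give
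\begin{equation}\label{eq:Lbound}
L(t)\le C+C\sum_{i\notin I_0}\int_{\rho_i(t)}^{\rho_i(t_0)}\frac{\omega(u)}u\,du .
\end{equation}

Since $\omega(u)\to0$ as $u\to0$ and $\rho_i\ge1/t$, the right-hand side is $o(\log t)$. By \eqref{eq:coercive} and Lemma \ref{le:scales}, $\rho_iY_i=t^{o(1)}$. If $f_0$ is regular, the right-hand side of \eqref{eq:Lbound} is bounded, and then $\rho_iY_i\asymp1$. In both cases the conclusion follows from \eqref{eq:sup}, because $\prod_i\rho_i^{-1}=t^a(\log t)^b$.
\end{proof}

\begin{remark}
By \eqref{eq:rep} and \eqref{eq:psi}, $f(t,q)\asymp\prod_iY_i^{\kappa_i}q_i^{\kappa_i-1}e^{-Y_iq_i}$ uniformly in $t$ and $q$. For regular data the theorem thus gives the whole profile, up to constants in the factors and in the exponentials. Along each face $\{q_i=0\}$ with $i\notin I_0$, the population lies in a layer of width $\rho_i(t)$.
\end{remark}

\begin{remark}
If there is a completely mixed equilibrium, then $I_0$ contains all the strategies, and \eqref{eq:Lbound} shows that $f$ is bounded. This is the classical case, in which a fixed comparison point is enough. Otherwise $a\ge1/2$. So, in a stable game with admissible data, $\|f(t)\|_\infty$ is either bounded or at least $t^{1/2+o(1)}$.
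\end{remark}

\subsection{The possible growth laws}\label{sec:laws}

The following proposition identifies all the laws that occur in \eqref{eq:main}.

\begin{proposition}\label{pr:laws}
Fix $(\kappa_i)$. Nonnegative integers $n_0,\dots,n_4$ with sum $N$ are the sizes of the classes of some stable game if and only if
\[
n_0\ge1,\qquad n_3=0\ \text{ when }n_1=0,\qquad n_4=0\ \text{ when }n_1\le1 .
\]
If, in addition, $n_2=0$, the game can be chosen zero-sum.
\end{proposition}

\begin{proof}
The polytope $\Ec^*$ is nonempty. If $n_1=0$, it equals $\Ec$. If $n_1=1$, the equation $G(s)=0$ means $s=s^*$ on $\Ec$, so $\Fc=\Ec^*$. The conditions are therefore necessary.

Conversely, take a partition $J_0,\dots,J_4$ with the given sizes, and let $J=J_0\cup J_3\cup J_4$. If $n_4>0$, choose numbers $\delta_i\in(-1,1)$, $i\in J_1$, not all zero, with $\sum_i\kappa_i\delta_i=0$. For $i\in J_1$ and $j\in J$, set
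\[
a_{ji}=-a_{ij}=\begin{cases}1,&j\in J_0,\\ 1/2,&j\in J_3,\\ 1+\delta_i,&j\in J_4.\end{cases}
\]
Set $a_{ii}=-1$ for $i\in J_2$, and let all the other entries vanish. Then $z\cdot Az=-\sum_{i\in J_2}z_i^2$. So the game is stable, and it is zero-sum if $n_2=0$.

Every $x\in\Sx$ supported on $J$ is an equilibrium, with $s_i=0$ outside $J_1$ and
\[
s_i=1-\frac12\sum_{j\in J_3}x_j+\delta_i\sum_{j\in J_4}x_j>0\qquad\text{for }i\in J_1 .
\]
By Lemma \ref{le:poly}, any equilibrium $x'$ vanishes on $J_1$ and satisfies $(x'-x)\cdot A(x'-x)=0$, so it also vanishes on $J_2$. Hence $U=J$, $I_1=J_1$ and $I_2=J_2$. If $n_1=0$, this finishes the proof. Otherwise, on $\Ec$,
\[
\sum_{i\in J_1}\kappa_i\log s_i\le\sum_{i\in J_1}\kappa_i(s_i-1)=-\frac12\Big(\sum_{i\in J_1}\kappa_i\Big)\sum_{j\in J_3}x_j\le0 .
\]
The left-hand side is zero exactly when $x$ is supported on $J_0$. So $s_i^*=1$ on $J_1$ and $I_0=J_0$. The same formula shows that $G(s)$ is a positive multiple of $\sum_{j\in J_3}x_j$. Hence $I_3=J_3$ and $I_4=J_4$.
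\end{proof}

The choice $n_0=1$, $n_1=N-1$ gives the order $t^{N-1}$. The choice $n_0=N-1$, $n_2=1$ gives the order $\sqrt t$. Parts (ii) and (iii) of Theorem \ref{th:general} are thus sharp for every $N$.

\section{Games that need not be stable}

\subsection{Evolutionarily stable strategies}

An equilibrium $x^*$ is \textit{evolutionarily stable} if $x^*\cdot Ax>x\cdot Ax$ for every $x\in\Sx\setminus\{x^*\}$ with $s(x^*)\cdot x=0$. In this section we write $s^*=s(x^*)$ and
\[
I_0=\{i:x_i^*>0\},\qquad I_1=\{i:s_i^*>0\},\qquad I_2=\{i:x_i^*=s_i^*=0\}.
\]

\begin{theorem}\label{th:ess}
Let $A$ be any payoff matrix and let $f_0$ be regular. Suppose that $m(t)$ converges to an evolutionarily stable strategy $x^*$. Then, for $t\ge1$, we have $m_i\asymp1/t$ on $I_1$, $m_i\asymp1/\sqrt t$ on $I_2$, and
\[
\|f(t)\|_\infty\asymp t^{|I_1|+|I_2|/2}.
\]
\end{theorem}

\begin{proof}
Let $z=m-x^*$ and $J(t)=\int_0^t|z|\,dt'$, so that $J(t)=o(t)$. By \eqref{eq:sup}, $Y_\ell\asymp1$ for $\ell\in I_0$. For such an $\ell$ we have $(\lambda_\ell-\lambda_i)'=s_i^*+O(|z|)$, and therefore
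\begin{equation}\label{eq:Yess}
Y_i=s_i^*t+O(1+J(t))\qquad\text{for all }i .
\end{equation}
In particular, $m_i\asymp1/(1+t)$ on $I_1$. It remains to treat $I_2$, which we assume nonempty.

Consider the closed cone of vectors $\zeta$ with $\one\cdot\zeta=0$, $\zeta_i=0$ on $I_1$ and $\zeta_i\ge0$ on $I_2$. Evolutionary stability, tested at $x^*+\epsilon\zeta$ for small $\epsilon>0$, gives $\zeta\cdot A\zeta<0$ for $\zeta\ne0$ in this cone. By compactness, $-\zeta\cdot A\zeta\ge c|\zeta|^2$ there. Moving the mass of $m$ on $I_1$ to an index of $I_0$ shows that $z$ is within $O(1/(1+t))$ of the cone. So, for a large constant $C_1$, the function defined by
\[
H(0)=0,\qquad H'=-z\cdot Az+\frac{C_1}{(1+t)^2}
\]
satisfies $H'\ge c|z|^2$.

We have $(\lambda\cdot x^*-\psi(\lambda))'=s^*\cdot m-z\cdot Az$. Integrating and using \eqref{eq:psi}, we get
\begin{equation}\label{eq:H}
H(t)=\sum_{i\in I_1\cup I_2}\kappa_i\log Y_i-\int_0^ts^*\cdot m\,dt'+O(1).
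\end{equation}
Thus $H=O(\log t)$ for large $t$, and $J=O(\sqrt{t\log t})$ by the Cauchy--Schwarz inequality. Now \eqref{eq:fine} and \eqref{eq:Yess} give
\[
s_i^*m_i=\frac{\kappa_i}t+O\Big(\frac{\omega(1/t)}t+t^{-5/4}\Big)\qquad\text{for }i\in I_1 .
\]
The error is integrable at infinity. So the terms of $I_1$ cancel in \eqref{eq:H}, up to a bounded quantity, and $H=\sum_{i\in I_2}\kappa_i\log Y_i+O(1)$.

Let $k=\sum_{i\in I_2}\kappa_i$ and $R=e^{H/k}\ge1$. Then $R\asymp\prod_{i\in I_2}Y_i^{\kappa_i/k}$, which is a weighted geometric mean. Consequently,
\[
\frac{R'}R\ge c|z|^2\ge c\max_{i\in I_2}m_i^2\ge\frac c{R^2},
\]
and $R\ge c\sqrt{1+t}$. It follows that
\[
J(t)\le C\int_0^t\sqrt{\frac{R'}R}\,dt'\le CR(t)^{1/2}\Big(\int_0^t\frac{dt'}R\Big)^{1/2}\le CR(t)^{1/2}(1+t)^{1/4}.
\]
By \eqref{eq:Yess}, $cR\le\max_{i\in I_2}Y_i\le CR^{1/2}(1+t)^{1/4}$. Hence $R$ and $\max_{i\in I_2}Y_i$ are both $O(\sqrt{1+t})$. Together with the lower bound on the geometric mean, this gives $Y_i\asymp\sqrt{1+t}$ for every $i\in I_2$. We conclude by \eqref{eq:sup}.
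\end{proof}

\subsection{A special case: irrational exponents}

Theorems \ref{th:main} and \ref{th:ess} do not extend to neutrally stable strategies. For $0<\theta<1$, consider
\[
A=\begin{pmatrix}0&-\theta&0&0\\ \theta-1&0&0&0\\ 0&-\theta&0&0\\ 0&0&0&0\end{pmatrix}.
\]
The pure strategy $x^*=(0,0,0,1)$ is neutrally stable even in the global sense: $x^*\cdot Ax\ge x\cdot Ax$ for all $x\in\Sx$.

\begin{proposition}\label{pr:irrational}
For this game and constant $f_0$, we have $m(t)\to x^*$ and $\|f(t)\|_\infty\asymp t^{1+\theta}$ for $t\ge1$.
\end{proposition}

\begin{proof}
Here $Y_4=1$, $Y_3=Y_1$, $Y_1'=\theta m_2$ and $Y_2'=(1-\theta)m_1$. For $P=Y_1Y_2$ we find
\[
P'=\theta m_2Y_2+(1-\theta)m_1Y_1,\quad\frac{Y_1'}{Y_1}=\frac{\theta m_2Y_2}P,\quad\frac{Y_2'}{Y_2}=\frac{(1-\theta)m_1Y_1}P .
\]
By \eqref{eq:sup}, $P\asymp1+t$, and then $Y_1,Y_2\ge(1+t)^\epsilon$ for some $\epsilon\in(0,1)$. So $m\to x^*$. Estimate \eqref{eq:fine}, with $\omega(r)=r$, gives $m_iY_i=1+O(t^{-\epsilon})$ for $i=1,2$. Therefore $P=t+O(t^{1-\epsilon})$ and $Y_1'/Y_1=\theta/t+O(t^{-1-\epsilon})$. Hence $Y_1\asymp t^\theta$ and $\|f(t)\|_\infty\asymp PY_1\asymp t^{1+\theta}$.
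\end{proof}

\section{Games with few strategies}

In this section the initial datum is regular.

\subsection{Two strategies}

Let $p=q_1$ and $M=m_1$. In the notation of \cite{BNP}, equation \eqref{eq:model} becomes
\[
\partial_tf=f\,(\alpha M+\beta)(p-M),\qquad\alpha=a_{11}+a_{22}-a_{12}-a_{21},\quad\beta=a_{12}-a_{22}.
\]
The game is stable exactly when $\alpha\le0$.

\begin{proposition}
Let $N=2$ and $t\ge1$.
\begin{enumerate}[(i)]
\item If $\alpha M(0)+\beta=0$, or if $\alpha<0$ and $0<-\beta/\alpha<1$, then $\|f(t)\|_\infty\asymp1$.
\item If $\alpha<0$ and $-\beta/\alpha\in\{0,1\}$, then $\|f(t)\|_\infty\asymp\sqrt t$.
\item In all the other cases, $\|f(t)\|_\infty\asymp t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v=\alpha M+\beta=(\lambda_1-\lambda_2)'$. If $v(0)=0$, the solution is stationary. If $\alpha<0$ and $-\beta/\alpha\in[0,1]$, the unique equilibrium is $p=-\beta/\alpha$, and it has $s=0$. So $n_1=n_3=n_4=0$, and $n_2$ is $0$ in case (i) and $1$ in case (ii). Theorem \ref{th:main} applies.

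In case (iii), $v$ is bounded away from zero. This is clear if $\alpha<0$. If $\alpha\ge0$, it follows from $v'=\alpha\operatorname{Var}(f)\,v$, where $\operatorname{Var}(f)$ is the variance of $p$. Thus $|\lambda_1-\lambda_2|\asymp t$, and we use \eqref{eq:sup}.
\end{proof}

\begin{remark}
Case (i) includes the Hawk or Dove game, so its solutions with regular data do not approach a Dirac mass. This differs from the description in \cite{BNP}, which is based on Proposition 3 of that paper. The linearization used there omits a factor $\alpha$. At a stationary density $\bar f$ with $\alpha M+\beta=0$, the first moment $\mu$ of a perturbation of zero mass satisfies $\mu'=\alpha\operatorname{Var}(\bar f)\mu$. It therefore decays when $\alpha<0$.
\end{remark}

\subsection{Three and four strategies}

The Rock-Scissors-Paper game of \cite{BNP} is zero-sum and has a completely mixed equilibrium, so its solutions with regular data are bounded. Logarithmic factors first appear with three strategies. Consider the zero-sum games
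\[
A_3=\begin{pmatrix}0&-1&-2\\1&0&0\\2&0&0\end{pmatrix},\qquad
A_4=\begin{pmatrix}0&0&-3&-2\\0&0&-1&-2\\3&1&0&0\\2&2&0&0\end{pmatrix}.
\]
For $A_3$ we have $I_1=\{1\}$, $I_3=\{2\}$ and $I_0=\{3\}$. Hence $\|f(t)\|_\infty\asymp t\log t$.

For $A_4$ the equilibria are the mixtures of the last two strategies, with $s_1=2+x_3$ and $s_2=2-x_3$. Maximizing $\kappa_1\log s_1+\kappa_2\log s_2$, we find
\[
\|f(t)\|_\infty\asymp\begin{cases}t^2\log t,&\kappa_1<\kappa_2,\\ t^2\sqrt{\log t},&\kappa_1=\kappa_2,\\ t^2,&\kappa_2<\kappa_1<3\kappa_2 .\end{cases}
\]
Positive data fall in the second case. The example shows that $b$, unlike $a$, can depend on the way in which $f_0$ vanishes at the boundary.

\section{The model with mutations}

Let $d=N-1$ and use the coordinates $p=(q_1,\dots,q_d)$ in the simplex $\Tx=\{p\in\R^d:p\ge0,\ \sum_ip_i\le1\}$. The last section of \cite{BNP} proposes the equation
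\begin{equation}\label{eq:mut}
\partial_tf=D\Delta f+f\,(p-M)\cdot v,\qquad M=\int_\Tx pf\,dp,\quad v_i=(Am)_i-(Am)_N,
\end{equation}
where $m=(M,1-\sum_iM_i)$. We impose homogeneous Neumann boundary conditions and consider mild solutions, continuous in time with values in $C(\Tx)$. For a linear fitness, the length scale $D^{1/3}$ is well known in the physics literature \cite{TLK}. We show that it governs the worst case for \eqref{eq:mut}, uniformly in time.

We use the following standard facts, valid in bounded Lipschitz domains. The Neumann heat kernel $K_t(p,p')$ of $\Tx$ is symmetric, continuous and of total mass one. It is the transition density of reflected Brownian motion, and defines a strongly continuous semigroup on $C(\Tx)$ \cite{BH}. Moreover \cite[Theorem 3.2.9]{Davies},
\begin{equation}\label{eq:gauss}
K_t(p,p')\le Ct^{-d/2}\exp\Big(-\frac{|p-p'|^2}{Ct}\Big)\qquad\text{for }0<t\le1 .
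\end{equation}
Let $X$ be the reflected Brownian motion with generator $D\Delta$, and let $\Ex_p$ denote expectation when $X_0=p$. Let $v_*$ be the maximum of $|v|$ over $m\in\Sx$.

\begin{lemma}\label{le:FK}
Let $0<D\le1$, $0<h\le D^{-1/3}$ and $\Theta=v_*\int_0^h|X_u-X_0|\,du$. For all $p\in\Tx$ and all continuous $\varphi\ge0$,
\[
\Ex_pe^\Theta\le C,\qquad\Ex_pe^{-\Theta}\ge\frac1C,\qquad\Ex_p\big[e^\Theta\varphi(X_h)\big]\le C(Dh)^{-d/2}\int_\Tx\varphi\,dp',
\]
where $C$ depends only on $N$ and $v_*$.
\end{lemma}

\begin{proof}
For $0<u\le h$, put $k_u(p,x)=K_{Du}(p,x)e^{v_*h|x-p|}$. We have $Du\le1$ and $h^2Du\le1$. Completing the square in \eqref{eq:gauss} gives
\[
k_u(p,x)\le C(Du)^{-d/2},\qquad\int_\Tx k_u(p,x)\,dx\le C .
\]
By Jensen's inequality, $e^\Theta\le h^{-1}\int_0^he^{v_*h|X_u-X_0|}du$. This proves the first estimate. The second follows from $\Ex_pe^{-\Theta}\ge1/\Ex_pe^\Theta$. By the Markov property, the third expectation is at most
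\[
\frac1h\int_0^h\int_\Tx\Big(\int_\Tx k_u(p,x)K_{D(h-u)}(x,p')\,dx\Big)\varphi(p')\,dp'\,du .
\]
The inner integral is at most $C(Dh)^{-d/2}$. Indeed, if $u\ge h/2$ we bound the first factor by its maximum and integrate the second, and if $u<h/2$ we do the opposite.
\end{proof}

\begin{theorem}[Global existence with mutations]\label{th:mut}
Let $A$ be any payoff matrix, let $0<D\le1$, and let $f_0$ be a continuous probability density. Then \eqref{eq:mut} has a unique global mild solution, which is a probability density at all times.
\begin{enumerate}[(i)]
\item For $t\ge D^{-1/3}$ we have $\|f(t)\|_\infty\le CD^{-(N-1)/3}$, where $C$ depends only on $A$.
\item If $f_0$ is positive on $\Tx$, then for all $t\ge0$
\[
\|f(t)\|_\infty\le C\big(1+\min\{t,D^{-1/3}\}\big)^{N-1},
\]
where $C$ depends only on $A$ and $f_0$.
\item For every $N$ there is a game for which, given any positive $f_0$, the reverse of the inequality in (ii) holds for $0\le t\le D^{-1/3}$, with a positive constant independent of $D$.
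\end{enumerate}
\end{theorem}

\begin{proof}
The reaction term is Lipschitz on bounded subsets of $C(\Tx)$. So there is a unique local mild solution, which can be continued as long as it stays bounded. Its mass $\mu$ satisfies $\mu'=(M\cdot v)(1-\mu)$, and hence $\mu\equiv1$. Regarding $M$ and $v$ as known functions of time, the Feynman--Kac formula gives
\begin{equation}\label{eq:back}
f(t+h,p)=\frac1Z\,\Ex_p\Big[f(t,X_h)\exp\int_0^hv(t+h-u)\cdot X_u\,du\Big],
\end{equation}
where $Z=\exp\int_t^{t+h}M\cdot v\,dt'$ does not depend on $p$. Thus $f\ge0$, $m\in\Sx$ and $|v|\le v_*$. It follows that $\|f(t)\|_\infty\le e^{Ct}\|f_0\|_\infty$, and the solution is global.

Let $h\le D^{-1/3}$ and $\Lambda=\int_t^{t+h}v\,dt'$. Since $X$ is reversible with respect to the Lebesgue measure, \eqref{eq:back} implies
\[
\int_\Tx\varphi\,f(t+h)\,dp=\frac1Z\int_\Tx f(t,p)\,e^{\Lambda\cdot p}\,\Ex_p\big[e^\chi\varphi(X_h)\big]\,dp,
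\]
where $\chi=\int_0^hv(t+u)\cdot(X_u-X_0)\,du$ satisfies $|\chi|\le\Theta$. For $\varphi=1$, Lemma \ref{le:FK} gives $Z\ge c\int_\Tx f(t,p)e^{\Lambda\cdot p}dp$. For general $\varphi\ge0$, the same lemma then gives
\[
\int_\Tx\varphi\,f(t+h)\,dp\le C(Dh)^{-d/2}\int_\Tx\varphi\,dp .
\]
So $\|f(t+h)\|_\infty\le C(Dh)^{-d/2}$. The choice $h=D^{-1/3}$ proves (i).

Now let $f_0$ be positive, and take $t=0$ in \eqref{eq:back}. The exponent there differs from $\Lambda\cdot p$ by at most $\Theta$. By Lemma \ref{le:FK} and the normalization of the mass,
\[
f(h,p)\asymp\frac{e^{\Lambda\cdot p}}{\int_\Tx e^{\Lambda\cdot p'}dp'}\qquad\text{for }h\le D^{-1/3},
\]
with constants independent of $D$. We apply Lemma \ref{le:laplace} to the constant density, with $\lambda=(\Lambda,0)$. This gives $\|f(h)\|_\infty\asymp\prod_iY_i\le C(1+h)^d$, which together with (i) proves (ii).

Finally, let all the entries of the first $N-1$ rows of $A$ be $-1$, and let the last row vanish. Then $\Lambda=(-h,\dots,-h)$ and $\prod_iY_i=(1+h)^d$. This proves (iii).
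\end{proof}

\section{Conclusions}

We have replaced the exponential estimate for the continuous mixed strategies model by optimal bounds. For stable games and regular data, the order of growth is known exactly. It is read off from three nested polytopes of equilibria, and every pure strategy follows one of five time scales. For arbitrary games and positive continuous data, the worst order is $t^{N-1}$. Mutations of strength $D\le1$ stop this growth at a height of order at most $D^{-(N-1)/3}$.

Some questions remain open. We have not decided whether the Dini condition is needed for the logarithmic factor in \eqref{eq:main}. Proposition \ref{pr:irrational} shows that general games have other growth laws, and we have not classified them. For the model with mutations, Theorem \ref{th:mut} gives no information on convergence to a stationary state.

\begin{thebibliography}{99}

\bibitem{AM} I. Adler, R.D.C. Monteiro, {\em Limiting behavior of the affine scaling continuous trajectories for linear programming problems}, Math. Programming 50 (1991) 29--51.

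\bibitem{Akin} E. Akin, {\em Exponential families and game dynamics}, Canad. J. Math. 34 (1982) 374--405.

\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos, {\em The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness}, arXiv:2211.08043.

\bibitem{BH} R.F. Bass, P. Hsu, {\em Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains}, Ann. Probab. 19 (1991) 486--508.

\bibitem{BNP} A. Boccabella, R. Natalini, L. Pareschi, {\em On a continuous mixed strategies model for evolutionary game theory}, Kinet. Relat. Models 4 (2011) 187--213. References are to arXiv:1112.3663.

\bibitem{Bomze} I. Bomze, {\em Dynamical aspects of evolutionary stability}, Monatsh. Math. 110 (1990) 189--206.

\bibitem{CA} J. Cleveland, A.S. Ackleh, {\em Evolutionary game theory on measure spaces: well-posedness}, arXiv:1202.3685.

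\bibitem{Davies} E.B. Davies, Heat Kernels and Spectral Theory, {\em Cambridge University Press} (1989).

\bibitem{DMT} A. De Marchi, Y. Malitsky, A.B. Taylor, {\em Mirror descent algorithms with logarithmic barriers}, arXiv:2608.22834.

\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, {\em Cambridge University Press} (1998).

\bibitem{GP} L.M. Gra\~na Drummond, Y. Peterzil, {\em The central path in smooth convex semidefinite programs}, Optimization 51 (2002) 207--233.

\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale, {\em Logarithmic regret algorithms for online convex optimization}, Mach. Learn. 69 (2007) 169--192.

\bibitem{Hines} W.G.S. Hines, {\em Strategy stability in complex populations}, J. Appl. Probab. 17 (1980) 600--610.

\bibitem{HS} J. Hofbauer, W.H. Sandholm, {\em Stable games and their dynamics}, J. Econom. Theory 144 (2009) 1665--1693.

\bibitem{Hoffman} A.J. Hoffman, {\em On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952) 263--265.

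\bibitem{IPRT} T. Ill\'es, J. Peng, C. Roos, T. Terlaky, {\em A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems}, SIAM J. Optim. 11 (2000) 320--340.

\bibitem{Karev} G. Karev, {\em Dynamics of strategy distribution in a one-dimensional continuous trait space with a bi-linear and quadratic payoff functions}, arXiv:2003.06349.

\bibitem{Disc} P. Lechon-Alonso, A. Dennehy, R. Bai, N. Sanchez, D.K. Wise, D. Sewell, D. Rosenbluth, A. Strang, {\em Disc game dynamics: a latent space perspective on selection and learning in games}, arXiv:2511.19346.

\bibitem{MS} P. Mertikopoulos, W.H. Sandholm, {\em Learning in games via reinforcement and regularization}, Math. Oper. Res. 41 (2016) 1297--1324.

\bibitem{MT} R.D.C. Monteiro, T. Tsuchiya, {\em Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem}, Math. Oper. Res. 21 (1996) 793--814.

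\bibitem{OR} J. Oechssler, F. Riedel, {\em Evolutionary dynamics on infinite strategy spaces}, Econom. Theory 17 (2001) 141--162.

\bibitem{TLK} L.S. Tsimring, H. Levine, D.A. Kessler, {\em RNA virus evolution via a fitness-space model}, Phys. Rev. Lett. 76 (1996) 4440--4443.

\bibitem{Wilkie} A.J. Wilkie, {\em Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996) 1051--1094.

\bibitem{Zeeman} E.C. Zeeman, {\em Dynamics of the evolution of animal conflicts}, J. Theoret. Biol. 89 (1981) 249--270.

\end{thebibliography}

\end{document}
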